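# In-Sample and Out-of-Sample Tests under Data Mining: How Many Subsamples Can Help?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A benchmark is tested against a model with $k$ additional parameters, and that model was found by a search of unknown extent. We ask which tests of a given nominal size are least likely to produce a spurious finding. In the Gaussian limit experiment, every test of size $\alpha$ is matched by a test that splits the sample into $k$ fixed blocks. The block test has size $\alpha^{1+o(1)}$ and does not depend on the search. Its spurious rejection rate is no larger in any search, except possibly when both rates are close to one. No test based on $k-1$ blocks can take its place in general. Thus, to first order, sample splitting can protect against data mining exactly when $k\ge2$. The conventional out-of-sample likelihood ratio does not deliver this protection, and a test that does must give up power. We also prove a finite-sample reduction to fixed splits for discrete outcomes with arbitrary dependence across models.

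*Keywords:* Data Mining, Out-of-Sample Tests, Sample Splitting, Noise Stability, Forecast Evaluation.

## 1 Introduction

A reported forecasting model is usually the survivor of a search. If the search is known, it can be accounted for, as in White (2000) and Hansen (2005). Often it is not known, and it is then natural to prefer tests that are hard to pass by searching.

Hansen (2007, Section 3.1) argues that out-of-sample tests have this property. He builds on a conjecture of West (1996) and on his own result that in-sample overfit lowers out-of-sample fit. His simulations suggest that the protection is stronger in larger models. Clark (2004) also reports favorable simulations. Inoue and Kilian (2004) analyze several standard statistics and reach the opposite conclusion; see also Diebold (2015).

Comparing particular statistics cannot settle the matter, because there is no end to the possible designs. Forecasts can be recursive, rolling or cross-validated, and the window can be chosen from the data. In this paper we consider all tests at once.

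To see the form of the answer, suppose that each model adds $k$ regressors to a correct benchmark. Split the sample into $k$ equal blocks, and let $z_l\in\mathbb R^k$ hold the $t$-statistics of the orthonormalized regressors in block $l$. Given a matrix $\Omega$, declare the model significant if

$$
z_1z_1^{\mathrm T}+\cdots+z_kz_k^{\mathrm T}\succeq\Omega, \tag{1}
$$

where $\succeq$ is the positive semidefinite order. So every linear combination of the regressors has its own hurdle to clear.

Our main result, Theorem 1, assigns to every test a test of the form (1) that has the same size to first order and resists every search at least as well. The other results are as follows.

- The number of blocks cannot be reduced (Theorem 2). For $k\ge2$ this gives a formal sense in which splitting the sample achieves something that no in-sample test can.
- A reduction to fixed splits also holds without Gaussian limits, in finite samples and for arbitrary dependence across models (Theorem 3).
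- In the design simulated by Hansen (2007), all tests that are invariant to reparameterization break down at the same amount of search (Corollary 4). With a common factor in the regressors, (1) withstands far more search than the in-sample test (Example 2).
- Protection has to be paid for in power (Proposition 5).

The closest mathematical results concern Gaussian noise stability. For $k=1$ they imply that the one-sided in-sample $t$-test has the smallest spurious rate when the regressors are nonnegatively correlated. Borell (1985) covers two regressors, Isaksson and Mossel (2012) equicorrelated regressors, and Neeman (2014) general nonnegative correlations. These inequalities are exact, but they do not cover models that overlap in general subspaces, or non-Gaussian dependence. In both of those settings the full-sample test turns out not to be optimal.

We study searches over models. Searches over the split point are analyzed by Hansen and Timmermann (2012) and Rossi and Inoue (2012).

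## 2 Theoretical Results

As in Hansen (2007), we view the models as restrictions of a nesting model with $K$ parameters and an additive criterion function. When the benchmark is true, the standardized partial sums of the scores converge, under standard conditions, to a Brownian motion. A model that frees $k$ parameters has access to $k$ linear combinations of it. The limits of the usual in-sample and out-of-sample statistics are functionals of those combinations; see McCracken (2007) and Hansen and Timmermann (2015). We work directly with this limit.

**Assumption 1.** *$B$ is a standard Brownian motion in $\mathbb R^K$ on $[0,1]$. A search is a finite list of $K\times k$ matrices $V_1,\dots,V_M$ with $V_j^{\mathrm T}V_j=I_k$, and $W_j=V_j^{\mathrm T}B$. A test is a Borel set $A$ of paths in $\mathbb R^k$. Model $j$ is declared significant if $W_j\in A$.*

There is no restriction on $K$, on $M$, or on the overlap between models. The test sees only the model being tested. Its *size* is $\Pr(W_1\in A)$, and its *spurious rate* in a given search is

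$$
\mathrm{SR}(A)=\Pr(W_j\in A\text{ for some }j\le M).
$$

Let $Z=Z(W)$ be the $k\times k$ matrix whose $l$th column is $\sqrt k\,\{W(\tfrac lk)-W(\tfrac{l-1}k)\}$. The *block test* (1) is $A_\Omega=\{ZZ^{\mathrm T}\succeq\Omega\}$. For $\Omega\succeq0$, its size satisfies

$$
\kappa_k(1+\operatorname{tr}\Omega)^{-k/2}e^{-\operatorname{tr}\Omega/2}\;\le\;\Pr(W_1\in A_\Omega)\;\le\;e^{-\operatorname{tr}\Omega/2}, \tag{2}
$$

where $\kappa_k>0$ depends only on $k$. We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** *Let Assumption 1 hold, and let $A$ be any test of size $\alpha=\Phi(-c)$ with $c\ge2$. There is a positive definite matrix $\Omega$, depending only on $A$, such that*

$$
\sqrt{\operatorname{tr}\Omega}\;\le\;c+20\,k^{3/2}\sqrt{\log(kc)} \tag{3}
$$

*and, for every search,*

$$
\mathrm{SR}(A)\;\ge\;\min\{\mathrm{SR}(A_\Omega),\;1-c^{-2}\}. \tag{4}
$$

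*For fixed $k$, the size of $A_\Omega$ is $\alpha^{1+o(1)}$ as $\alpha\to0$, uniformly over $A$.*

**Remark.** The matrix $\Omega$ is chosen before the search is specified. The theorem therefore applies when the extent of the mining is unknown.

**Remark.** For $k=1$ there is a single block, and $A_\Omega$ is the two-sided in-sample $t$-test.

**Remark.** The matrix $\Omega$ has an interpretation as a budget. We show that a path can be steered into $A$ by a drift $\beta$ with $\int\beta\beta^{\mathrm T}\mathrm dt\preceq\Omega$. A search that passes the block test can imitate any such drift. The difficulty is that the drift depends on the data and differs across models. Lemma A.4 shows that this has a cost that does not depend on $K$ or $M$.

### 2.1 Fewer Blocks Do Not Suffice

Say that a test *uses $r$ sums* if it depends on $W$ only through $\int\omega_l\,\mathrm dW$, $l=1,\dots,r$, for nonrandom scalar weights $\omega_l\in L^2[0,1]$. An in-sample test uses one sum, and a block test uses $k$.

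**Theorem 2.** *Fix $k\ge2$ and $\Gamma\ge1$, and let $A_c$ be the block test with $\Omega=(c^2/k)I_k$. For each $c$, let $A_c'$ be any test that uses $k-1$ sums and has size at least $e^{-\Gamma c^2}$. Then there are searches for which*

$$
\mathrm{SR}(A_c')\to1\qquad\text{and}\qquad\mathrm{SR}(A_c)\to0,\qquad\text{as }c\to\infty .
$$

By (2), the size of $A_c$ is $e^{-(1+o(1))c^2/2}$. So a test with fewer sums cannot replace $A_c$, even if its size is an arbitrarily large fixed power of the size of $A_c$.

### 2.2 Extension to Arbitrary Dependence

Next we drop the Gaussian limit. Suppose that each model produces a discrete outcome in each period, such as whether it predicted the direction of a change.

**Assumption 2.** *The vectors $X_t=(Y_{1t},\dots,Y_{Mt})$, $t=1,\dots,n$, are iid. Each $Y_{jt}$ has law $\nu$ on a set $\mathcal S$ with $d$ elements. A test is a set $A\subset\mathcal S^n$, which is applied to each record $Y_j=(Y_{j1},\dots,Y_{jn})$.*

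A search now consists of a number $M$ and any joint law of $X_t$ with these marginals. Size and spurious rate are defined as before. A *count test* splits the periods into fixed consecutive blocks, and rejects when the outcome counts in every block equal prescribed values.

**Theorem 3.** *For every $d$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let Assumption 2 hold with $n\ge2$, and put $\Delta=\exp\{C(\log n)^{2d+1}\}$. For every test $A$ of size $\alpha>0$ there is a count test $A'$, with at most $C(\log n)^d$ blocks and size at least $\alpha/\Delta$, such that for every search*

$$
\mathrm{SR}(A)\;\ge\;\frac{\alpha^{\epsilon}}{\Delta}\,\mathrm{SR}(A').
$$

This comparison is on a logarithmic scale, so it is weaker than (4). Think of $\log(1/\alpha)$ as the nominal evidence in a rejection, and of $\log(1/\mathrm{SR})$ as the evidence that survives the search. When $\log(1/\alpha)\gg(\log n)^{2d+1}$, no test retains more evidence than its count test, apart from an arbitrarily small fraction of the nominal amount.

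**Example 1.** Without Gaussianity, a split can help even with a binary outcome. Let each $Y_{jt}$ be a fair coin. In each period, with probability $1/2$ all models share one outcome, and otherwise their outcomes are independent. Take $M=4^n$.

The test that demands a perfect record in the last $n/100$ periods has size $\alpha=2^{-n/100}$. Its spurious rate is at most $(3/4)^{n/100}$, since one shared miss eliminates all models.

Now take any test based on the total number of hits, with size at least $\alpha^2$. By Hoeffding's inequality, for large $n$ it rejects at some total in $[0.4n,0.6n]$. With probability tending to one, the models display every possible pattern on the independent periods, and so attain all these totals. Its spurious rate therefore tends to one.

## 3 Implications

We return to Assumption 1, with $k$ fixed.

### 3.1 Data Mining with Orthogonal Regressors

Hansen (2007) simulates a search over all subsets of $k$ regressors from a pool of $K$ orthogonal ones. Call a test *invariant* if its decision is unchanged when $W$ is multiplied by an orthogonal matrix. This says that the decision does not depend on how the model is parameterized.

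**Corollary 4.** *In this design, consider any invariant tests with size $\alpha\to0$, and fix $\epsilon\in(0,1)$. The spurious rate tends to one if $K\ge\alpha^{-(1+\epsilon)/k}$, and to zero if $K\le\alpha^{-(1-\epsilon)/k}$.*

So in this design no invariant evaluation scheme postpones the breakdown, to first order.

### 3.2 The Out-of-Sample Likelihood Ratio

Why do the simulations look so different? With estimation and evaluation samples of equal length, Theorem 2 of Hansen (2007) gives the limit $2Z_1^{\mathrm T}Z_2-Z_1^{\mathrm T}Z_1$ for the out-of-sample likelihood ratio. Diagonalizing this quadratic form gives, jointly over models,

$$
\mathrm{LR}^{(j)}_{y,x}=\lambda|V_j^{\mathrm T}\xi_1|^2-\lambda^{-1}|V_j^{\mathrm T}\xi_2|^2,\qquad\lambda=\tfrac{\sqrt5-1}{2},
$$

where $\xi_1,\xi_2$ are independent $\mathrm N(0,I_K)$.

The variable $T=\max_j|V_j^{\mathrm T}\xi_1|^2$ is distributed as the largest in-sample likelihood ratio. Evaluating the second term at the model that attains $T$ gives

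$$
\lambda T-\lambda^{-1}\chi^2_{(k)}\;\le\;\max_j\mathrm{LR}^{(j)}_{y,x}\;\le\;\lambda T, \tag{5}
$$

where the $\chi^2$ variable is independent of $T$.

The search thus inflates the out-of-sample statistic only about $0.62$ times as much. But (5) with $M=1$ shows that the correct critical value shrinks by the same factor as $\alpha\to0$. At equal size, the two tests break down together, to first order, in every search.

Hansen's figures use the 5% $\chi^2$ critical value for both statistics, and he notes that it is not calibrated for the out-of-sample one. By (5), the asymptotic size of that test is below 1.3% for $k=1$ and below 0.6% for $k=3$.

### 3.3 Regressors with a Common Factor

The gain in Theorem 2 also appears in ordinary searches.

**Example 2.** Let regressor $i\le K$ have score process $\sqrt q\,B_0+\sqrt{1-q}\,B_i$, with $0<q<1$, and search over all pairs.

The in-sample statistic of the pair $(i,i')$ is at least $\{B_i(1)-B_{i'}(1)\}^2/2$, whose maximum is $(4+o_p(1))\log K$. The critical value is $2\log(1/\alpha)$. So the in-sample test breaks down once $K\ge\alpha^{-(1+\epsilon)/2}$, and by (5) the out-of-sample likelihood ratio does too.

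The block test with $\Omega=\omega I_2$ and size $\alpha$ has $\omega\sim\log(1/\alpha)$, by (2). It can reject only if the two squared block $t$-statistics of some single regressor add up to at least $\omega$. The largest such sum is $\{2(1-q)+o_p(1)\}\log K$.

For instance, let $q=1/2$ and $K\sim\alpha^{-3/4}$. The spurious rates of both likelihood ratio tests tend to one, while that of the block test tends to zero.

The reason is that every pair contains a direction that is partly common to all models, and searching has less effect in that direction. The block test requires evidence in every direction, including that one.

### 3.4 Power

A stable alternative adds $t\mu$ to $W(t)$ and so supplies evidence in only one direction. The protection in Example 2 therefore costs power. The next result shows that such a cost is unavoidable. It uses sufficiency, in the spirit of the Rao–Blackwell argument of Hirano and Wright (2017).

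**Proposition 5.** *For every test $A$ there is an in-sample test $A^\circ$ such that $\mathrm{SR}(A^\circ)\le2\,\mathrm{SR}(A)$ in every search, and the type II error of $A^\circ$ is at most twice that of $A$ at every $\mu\in\mathbb R^k$.*

This is consistent with Theorem 2, because the size of $A^\circ$ may be far smaller than that of $A$.

## 4 Concluding Remarks

At a given nominal size, $k$ fixed blocks provide, to first order, all the protection against data mining that any test of $k$ parameters can provide. Fewer blocks do not. Hansen's view that splitting can help in larger models is thus correct at equal size, although the usual out-of-sample likelihood ratio does not realize the gain. At equal power against stable alternatives, the comparison supports Inoue and Kilian.

The bounds are informative for small sizes and large searches. They do not rank tests at the 5% level. We do not know the best remainder in (3), or whether Theorem 3 has a version as strong as (4).

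## A Appendix of Proofs

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. In any dimension, $\gamma$ is the standard Gaussian measure and $\varphi_\tau$ is the $\mathrm N(0,\tau I)$ density. Relations between events hold almost surely. We often use $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

For a Brownian motion $W$ and a predictable $b$ with $\int|b|^2\mathrm dt$ bounded, put

$$
\mathcal E(b;W)=\exp\Big(\int b^{\mathrm T}\mathrm dW-\tfrac12\int|b|^2\mathrm dt\Big).
$$

We need two standard facts (Jacod and Shiryaev, 2003, Chapter III). First, $\mathcal E(b;W)$ is the density of an equivalent probability $P^b$, under which $W-\int b\,\mathrm dt$ is a Brownian motion. Second, in the filtration generated by $W$, every $P^b$-martingale is a constant plus a stochastic integral against that Brownian motion.

**Lemma A.1.** *Let $X$ be a continuous vector local martingale on $[0,T]$ with $X_0=0$ and bracket matrix $\langle X\rangle$. Let $\Sigma\succeq0$ be nonrandom, and let $\xi$ be a standard normal vector independent of the filtration. For every Borel set $F$,*

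$$
\Pr\big\{\langle X\rangle_T\preceq\Sigma,\;\;X_T+(\Sigma-\langle X\rangle_T)^{1/2}\xi\in F\big\}\le\mathrm N(0,\Sigma)(F).
$$

*In particular, if $\langle X\rangle_T=\Sigma$ then $X_T\sim\mathrm N(0,\Sigma)$.*

**Proof.** Let $S=\inf\{t:\langle X\rangle_t\not\preceq\Sigma\}\wedge T$. By continuity, $\langle X\rangle_S\preceq\Sigma$. The characteristic function of $X_S+(\Sigma-\langle X\rangle_S)^{1/2}\xi$ is

$$
e^{-\theta^{\mathrm T}\Sigma\theta/2}\,\mathrm E\exp\big(i\theta^{\mathrm T}X_S+\tfrac12\theta^{\mathrm T}\langle X\rangle_S\theta\big)=e^{-\theta^{\mathrm T}\Sigma\theta/2},
$$

because the stopped exponential is a bounded martingale. The bracket is increasing, so $S=T$ on the event $\langle X\rangle_T\preceq\Sigma$. ∎

The next lemma writes any event as a half-space in an adaptively chosen direction. It is inspired by the martingale proof of Borell's inequality in Eldan (2015).

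**Lemma A.2.** *Let $W$ be a Brownian motion on $[0,1]$, in a filtration where every martingale is a constant plus a stochastic integral against $W$. Let $E\in\mathcal F_1$ have probability $\Phi(-c)\in(0,1)$. Then there is a predictable $\zeta$ with $\int_0^1|\zeta|^2\mathrm dt=1$ and $E=\{\int_0^1\zeta^{\mathrm T}\mathrm dW>c\}$.*

**Proof.** Write $m_t=\Pr(E\mid\mathcal F_t)$, so that $\mathrm dm=f^{\mathrm T}\mathrm dW$ for some $f$. Let $S\le1$ be the first time $m$ equals $0$ or $1$. For $t<S$ define

$$
x=\Phi^{-1}(m),\qquad\sigma=f/\varphi_1(x),\qquad q_t=\int_0^t|\sigma|^2\mathrm ds .
$$

Itô's formula gives $\mathrm dx=\sigma^{\mathrm T}\mathrm dW+\frac12x|\sigma|^2\mathrm dt$, with $x_0=-c$. Put $\zeta=e^{-q/2}\sigma1_{\{t<S\}}$. Then, for $t<S$,

$$
\int_0^t\zeta^{\mathrm T}\mathrm dW=c+e^{-q_t/2}x_t,\qquad\int_0^t|\zeta|^2\mathrm ds=1-e^{-q_t}.
$$

As $t\uparrow S$, the stochastic integral has a finite limit while $|x_t|\to\infty$. Hence $q_t\to\infty$ and $\int_0^1|\zeta|^2\mathrm dt=1$.

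The limit is at least $c$ on $E$, and at most $c$ off $E$. It is $\mathrm N(0,1)$ by Lemma A.1, so it equals $c$ with probability zero. ∎

**Lemma A.3.** *Let $A$ have size $\Phi(-c)$ with $c>0$. Let $u>0$ and $h=k\sqrt{2\log(2kc^2+1)}$. There are predictable functionals $\beta,\zeta$ of $W$ and a nonrandom $\Omega_1\succ0$ such that*

$$
\int_0^1\beta\beta^{\mathrm T}\mathrm dt\preceq\Omega_1,\qquad\int_0^1|\zeta|^2\mathrm dt=1,\qquad\sqrt{\operatorname{tr}\Omega_1}\le c+\sqrt k\,(1+u+h),
$$

*and $W\in A$ whenever $\int_0^1\zeta^{\mathrm T}(\mathrm dW-\beta\,\mathrm dt)>-u$.*

**Proof.** By Lemma A.2, $A=\{\int\zeta_0^{\mathrm T}\mathrm dW>c\}$ for some $\zeta_0$ of unit norm. With $b_0=c\zeta_0$ we have $P^{b_0}(A)=1/2$.

The random matrix $\Lambda=\int_0^1b_0b_0^{\mathrm T}\mathrm dt$ is positive semidefinite with trace $c^2$. Round its entries toward zero to multiples of $1/k$. The rounded matrix takes at most $(2kc^2+1)^{k^2}=e^{h^2/2}$ values, has trace at most $c^2$, and is within $1$ of $\Lambda$ in operator norm. Adding $I_k$ to a suitable one of these values gives a nonrandom $\Omega_0\succeq0$ with

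$$
\operatorname{tr}\Omega_0\le c^2+k,\qquad P^{b_0}\big(A\cap\{\Lambda\preceq\Omega_0\}\big)\ge\tfrac12e^{-h^2/2}.
$$

Let $b$ equal $b_0$ until the time $\inf\{t:\int_0^tb_0b_0^{\mathrm T}\mathrm ds\not\preceq\Omega_0\}$, and zero afterwards. Then $\int bb^{\mathrm T}\mathrm dt\preceq\Omega_0$. The densities of $P^b$ and $P^{b_0}$ agree on $\{\Lambda\preceq\Omega_0\}$, so $P^b(A)\ge\Phi(-h)$.

Apply Lemma A.2 again, now under $P^b$. This gives a $\zeta$ of unit norm and an $h'\le h$ with

$$
A=\Big\{\int\zeta^{\mathrm T}(\mathrm dW-b\,\mathrm dt)>h'\Big\}.
$$

The last claim of the lemma then holds with $\beta=b+(u+h)\zeta$. For any $\theta>0$,

$$
\int\beta\beta^{\mathrm T}\mathrm dt\preceq\Omega_1:=(1+\theta)\Omega_0+(1+\theta^{-1})(u+h)^2I_k .
$$

The choice $\theta=\sqrt k(u+h)/\sqrt{c^2+k}$ gives $\sqrt{\operatorname{tr}\Omega_1}\le\sqrt{c^2+k}+\sqrt k(u+h)$. ∎

The next lemma is the main step. It bounds a second moment by sorting pairs according to their correlation, a device that resembles the $L^2$ argument of Córdoba (1977).

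**Lemma A.4.** *Let $B$ be a Brownian motion in $\mathbb R^K$ on $[0,2]$, in any filtration. Let $\eta_1,\eta_2,\dots$ be predictable and $\mathbb R^k$-valued with $\int_0^2\eta_i\eta_i^{\mathrm T}\mathrm dt=I_k$, and put $G_i=\int_0^2\mathrm dB\,\eta_i^{\mathrm T}$. Let $C_1,C_2,\dots$ be disjoint Borel subsets of $\mathbb R^{K\times k}$. For $\tau\in(0,1)$ and $a=\sqrt{1-\tau}$, define $\phi_i(x)=\Pr(ax+\sqrt\tau\,\xi\in C_i)$, where $\xi\sim\gamma$. Then*

$$
\mathrm E\Big\{\sum_i\phi_i(G_i)\Big\}^2\le(9/\tau)^{k^2}.
$$

**Proof.** Let $\mathbb B$ be the set of $k\times k$ matrices with operator norm at most one. For $R\in\mathbb B$, let $\gamma_R$ be the law of a pair of $K\times k$ matrices whose joined rows are iid centered normal with covariance $\left(\begin{smallmatrix}I&R\\R^{\mathrm T}&I\end{smallmatrix}\right)$.

Let $U,U'$ be uniform on $\frac23I_k+\frac13\mathbb B$, and let $\xi_0,\xi_1,\xi_2\sim\gamma$. Take all five independent of each other and of $\mathcal F_2$. Define

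$$
\varepsilon=\xi_0U+\xi_1(I-U^{\mathrm T}U)^{1/2},\qquad\varepsilon'=\xi_0U'+\xi_2(I-U'^{\mathrm T}U')^{1/2}.
$$

Given $(U,U')$, this pair has law $\gamma_{U^{\mathrm T}U'}$. Given $\xi_0$, its two members are iid. Jensen's inequality, applied to the average over $\xi_0$, gives

$$
\mathrm E\Big\{\sum_i\phi_i(G_i)\Big\}^2\le\sum_{i,l}\Pr\big(aG_i+\sqrt\tau\,\varepsilon\in C_i,\;\;aG_l+\sqrt\tau\,\varepsilon'\in C_l\big). \tag{6}
$$

Fix $i$ and $l$. Put $r=\int\eta_i\eta_l^{\mathrm T}\mathrm dt\in\mathbb B$ and $R=a^2r+\tau U^{\mathrm T}U'\in\mathbb B$. The density of $U'$ is at most $3^{k^2}/\operatorname{vol}\mathbb B$, and the map $U'\mapsto U^{\mathrm T}U'$ has Jacobian $|\det U|^k\ge3^{-k^2}$. So, given $\mathcal F_2$, the matrix $R$ has a density bounded by $(9/\tau)^{k^2}/\operatorname{vol}\mathbb B$. This density vanishes unless $R-a^2r\in\tau\mathbb B$.

Now hold the value of $R$ fixed. The pair $a(G_i,G_l)$ is the terminal value of a martingale. The covariance of $\gamma_R$ minus the terminal bracket of that martingale is

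$$
I_K\otimes\begin{pmatrix}\tau I&R-a^2r\\(R-a^2r)^{\mathrm T}&\tau I\end{pmatrix}.
$$

This matrix is positive semidefinite exactly when $R-a^2r\in\tau\mathbb B$, and it is then the conditional covariance of $\sqrt\tau(\varepsilon,\varepsilon')$. Bound the density of $R$, and apply Lemma A.1 for each fixed value. The $(i,l)$ term of (6) is then at most

$$
\frac{(9/\tau)^{k^2}}{\operatorname{vol}\mathbb B}\int_{\mathbb B}\gamma_R(C_i\times C_l)\,\mathrm dR .
$$

The sets $C_i\times C_l$ are disjoint, so their $\gamma_R$-measures sum to at most one. ∎

**Proof of (2).** The matrix $S=ZZ^{\mathrm T}$ has the Wishart density, proportional to $(\det S)^{-1/2}e^{-\operatorname{tr}S/2}$. Translating by $\Omega$ gives

$$
\Pr(S\succeq\Omega)=e^{-\operatorname{tr}\Omega/2}\,\mathrm E\sqrt{\det S/\det(S+\Omega)} .
$$

Now use $\det S\le\det(S+\Omega)\le(1+\operatorname{tr}S)^k(1+\operatorname{tr}\Omega)^k$. ∎

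**Proof of Theorem 1.**

*Step 1: The choice of $\Omega$.* Put

$$
\tau=\frac1c,\qquad a=\sqrt{1-\tau},\qquad v=\sqrt{k^2\log c+3},\qquad\delta=\frac{(9c)^{-k^2}}{16},
$$

and $\rho=2\sqrt{\log c}+\sqrt{2\log(1/\delta)}$. Apply Lemma A.3 with $u=v+\rho$, and set $\Omega=\Omega_1/a^2$.

Let $\ell=\log(kc)\ge\log2$. Then $v\le2.31k\sqrt\ell$, $\rho\le6.05k\sqrt\ell$ and $h\le2.83k\sqrt\ell$. Also $1/a\le1+1/c\le3/2$. Hence

$$
\sqrt{\operatorname{tr}\Omega}\le c+1+\tfrac32\sqrt k\,\big(1+11.2k\sqrt\ell\big)\le c+20k^{3/2}\sqrt\ell,
$$

which is (3). Steps 2–4 prove that, in every search,

$$
\mathrm{SR}(A_\Omega)\ge\tfrac12\quad\Longrightarrow\quad\mathrm{SR}(A)\ge1-c^{-2}. \tag{7}
$$

*Step 2: A change of measure.* Suppose that (7) fails. Then $\mathrm{SR}(A_\Omega)\ge1/2$, and the event $D=\{W_j\notin A\text{ for all }j\}$ has probability in $(c^{-2},1)$. By Lemma A.2, $D=\{\int_0^1\psi^{\mathrm T}\mathrm dB>c_0\}$, where $\psi$ has unit norm and $c_0\le2\sqrt{\log c}$.

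Extend $B$ to $[0,2]$, and extend $\psi$ by zero. Let $Q$ have density $\mathcal E(\rho\psi;B)$. Under $Q$, the process $\tilde B=B-\rho\int\psi\,\mathrm dt$ is a Brownian motion, and

$$
Q(D^c)=\Phi(c_0-\rho)\le\delta/2 .
$$

Let $\beta_j,\zeta_j$ be the functionals of Lemma A.3, evaluated at $W_j$. Put $\tilde W_j=V_j^{\mathrm T}\tilde B$ and

$$
T_j=\int_0^1\zeta_j^{\mathrm T}(\mathrm d\tilde W_j-\beta_j\,\mathrm dt).
$$

By Cauchy–Schwarz, replacing $\tilde W_j$ with $W_j$ changes this integral by at most $\rho$. On $D$, Lemma A.3 therefore gives $T_j\le-u+\rho=-v$ for all $j$. Thus

$$
Q(T_j>-v\text{ for some }j)\le\delta/2. \tag{8}
$$

We obtain a contradiction by showing that this probability is at least $\delta$.

*Step 3: Reweighting the sample.* The standardized block increments of $B$ form a standard normal $K\times k$ matrix under the original probability. Hence $\mathrm{SR}(A_\Omega)=\gamma(C)$, where

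$$
C=\bigcup_j\{g\in\mathbb R^{K\times k}:V_j^{\mathrm T}gg^{\mathrm T}V_j\succeq\Omega\}.
$$

Partition $C$ into countably many nonempty Borel sets $C_i$ of diameter at most one, each contained in one set of this union, say set $j(i)$. Choose $g_i\in C_i$ and put $z_i=V_{j(i)}^{\mathrm T}g_i$. Then $a^2z_iz_i^{\mathrm T}\succeq\Omega_1\succ0$.

On $[0,1]$, define $\eta_i=(az_i)^{-1}\beta_{j(i)}$. Then $J_i=\int_0^1\eta_i\eta_i^{\mathrm T}\mathrm dt\preceq I_k$. Split $(1,2]$ into $k$ equal intervals, and on the $l$th let $\eta_i$ be the $l$th column of $\sqrt k\,(I_k-J_i)^{1/2}$. Now $\int_0^2\eta_i\eta_i^{\mathrm T}\mathrm dt=I_k$.

Define $G_i$ and $\phi_i$ as in Lemma A.4, using $\tilde B$. By Lemma A.1, $G_i\sim\gamma$ under $Q$, so $\mathrm E_Q\phi_i(G_i)=\gamma(C_i)$.

*Step 4: First and second moments.* We claim that

$$
\mathrm E_Q\big[\phi_i(G_i)1\{T_{j(i)}\le-v\}\big]\le\tfrac12\gamma(C_i). \tag{9}
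$$

Write $j=j(i)$. By the symmetry of the bivariate normal law,

$$
\phi_i(x)=\int_{C_i}L_g(x)\,\gamma(\mathrm dg),\qquad L_g(x)=\frac{\varphi_\tau(x-ag)}{\varphi_1(x)}.
$$

Fix $g\in C_i$, and complete $V_j$ to an orthogonal matrix $(V_j,V_\perp)$. Then $L_g(x)=L^\parallel(V_j^{\mathrm T}x)\,L^\perp(V_\perp^{\mathrm T}x)$, where each factor is a density with respect to $\gamma$.

In dimension $k^2$, completing the square gives $\sup_y\varphi_\tau(y-m)/\varphi_1(y)=\tau^{-k^2/2}e^{|m|^2/(2a^2)}$. Since $|V_j^{\mathrm T}g-z_i|\le1$, it follows that

$$
L^\parallel(y)\le\tau^{-k^2/2}e^{1/2}\,\frac{\varphi_1(y-az_i)}{\varphi_1(y)} .
$$

At $y=V_j^{\mathrm T}G_i$, the last ratio equals $\mathcal E(\bar\beta;\tilde W_j)$, where $\bar\beta=az_i\eta_i$. Note that $\bar\beta=\beta_j$ on $[0,1]$.

Extend $\zeta_j$ by zero, and use $1\{T_j\le-v\}\le e^{-vT_j-v^2}$. This gives

$$
L_g(G_i)\,1\{T_j\le-v\}\le\tau^{-k^2/2}e^{(1-v^2)/2}\;\mathcal E(\bar\beta-v\zeta_j;\tilde W_j)\;L^\perp(V_\perp^{\mathrm T}G_i).
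$$

The constant in front is $e^{-1}$. Changing measure by the factor $\mathcal E$ adds a drift only in the span of $V_j$. So $V_\perp^{\mathrm T}\tilde B$ remains a Brownian motion, and $V_\perp^{\mathrm T}G_i$ remains standard normal by Lemma A.1. The right side therefore has $Q$-expectation $e^{-1}<1/2$. Integrating over $g\in C_i$ proves (9).

Now let $N=\sum_i\phi_i(G_i)1\{T_{j(i)}>-v\}$. By (9), $\mathrm E_QN\ge\gamma(C)/2\ge1/4$. By Lemma A.4, $\mathrm E_QN^2\le(9c)^{k^2}$. Therefore

$$
Q(N>0)\ge\frac{(\mathrm E_QN)^2}{\mathrm E_QN^2}\ge\delta .
$$

This contradicts (8), and so (7) holds.

*Step 5: Small spurious rates.* Suppose that $p=\mathrm{SR}(A_\Omega)\in(0,\frac12)$. Let $m$ be the smallest integer with $(1-p)^m\le1/2$. Then $(1-p)^m\ge1/4$.

The union of $m$ independent copies of the search is again a search, and it satisfies the hypothesis of (7). Hence

$$
\{1-\mathrm{SR}(A)\}^m\le c^{-2}\le\tfrac14\le(1-p)^m ,
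$$

so $\mathrm{SR}(A)\ge p$. This completes the proof of (4).

Finally, (4) with $M=1$ shows that the size of $A_\Omega$ is at most $\alpha$. It is at least $\alpha^{1+o(1)}$ by (2) and (3), because $c^2/2\sim\log(1/\alpha)$. ∎

**Proof of Theorem 2.** We may take the weights $\omega=(\omega_1,\dots,\omega_{k-1})^{\mathrm T}$ to be orthonormal. Then $A_c'=\{\int\mathrm dW\,\omega^{\mathrm T}\in F\}$, where $F\subset\mathbb R^{k\times(k-1)}$ and $\gamma(F)\ge e^{-\Gamma c^2}$. For large $c$, at least half of this measure lies in $\{|y|\le c^2\}$.

Every $k\times(k-1)$ matrix has a unit left null vector, and the unit sphere has a $c^{-2}$-net with at most $(3c^2)^k$ points. So, for large $c$, there is a unit vector $w$ such that

$$
F_w=F\cap\{|y^{\mathrm T}w|\le1\}\qquad\text{satisfies}\qquad\gamma(F_w)\ge e^{-2\Gamma c^2}.
$$

Let $\epsilon=1/(3\sqrt{\Gamma k})$ and $M=\lceil e^{3\Gamma c^2}\rceil$. Consider the search with

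$$
w^{\mathrm T}W_j=\sqrt{1-\epsilon^2}\,B_0+\epsilon B_j ,
$$

where $B_0,\dots,B_M$ and the components of the $W_j$ orthogonal to $w$ are independent Brownian motions.

Given $B_0$, the models are iid. On $F_w$, the conditional density of $\int\mathrm dW_j\,\omega^{\mathrm T}$ with respect to $\gamma$ is at least

$$
\exp\Big\{-\frac{(1+|\int\omega\,\mathrm dB_0|)^2}{2\epsilon^2}\Big\}.
$$

This exceeds $e^{-c^2/2}$ with probability tending to one. Since $Me^{-2\Gamma c^2-c^2/2}\to\infty$, we get $\mathrm{SR}(A_c')\to1$.

The test $A_c$ can reject only if $|Z(W_j)^{\mathrm T}w|\ge c/\sqrt k$. But

$$
\max_j|Z(W_j)^{\mathrm T}w|\le\epsilon\sqrt{2\log M}+O_p(1)=\sqrt{2/3}\;c/\sqrt k+O_p(1).
$$

Hence $\mathrm{SR}(A_c)\to0$. ∎

**Proof of Theorem 3.** We combine a discrete version of Lemma A.4 with the method of types (Csiszár and Körner, 2011). We may assume that $\nu$ has full support. Write $\mathrm{KL}$ for relative entropy, and put $\theta=\sqrt\epsilon/4$.

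*Step 1: A finite list of laws.* Consider the grid consisting of $0$ and the points $\pm n^{-1}(1+\theta)^i$, for $0\le i\le\lceil\log n/\log(1+\theta)\rceil$. Given a law $q$ on $\mathcal S$, round each $\sqrt{q(s)}-\sqrt{\nu(s)}$ up to the nearest grid point $x_s$. Put

$$
\tilde q(s)=\big(\sqrt{\nu(s)}+x_s\big)^2\ge q(s),\qquad\hat q=\tilde q\Big/\sum_s\tilde q(s).
$$

The law $\hat q$ belongs to a list $p_1,\dots,p_L$, where $L\le C_1(\log n)^d$ and $C_1$ depends only on $d$ and $\epsilon$.

Using $\log x\le x-1$, and omitting terms with $\tilde q(s)=0$, we find

$$
\mathrm{KL}(q\|\hat q)\le\sum_s\frac{(\tilde q-q)^2}{\tilde q}\le4\sum_s\big(\sqrt{\tilde q}-\sqrt q\big)^2\le4\theta^2\,\mathrm{KL}(q\|\nu)+\frac{4d}{n^2}. \tag{10}
$$

For the last step, each rounding error is at most $\max\{\theta|\sqrt q-\sqrt\nu|,\,1/n\}$, and $\sum_s(\sqrt q-\sqrt\nu)^2\le\mathrm{KL}(q\|\nu)$.

*Step 2: The count test.* Let $P_A=\nu^n(\cdot\mid A)$. Let $q_t$ be the law of $y_t$ given $y_1,\dots,y_{t-1}$ under $P_A$, with $q_t=\nu$ on null histories. Give period $t$ the label $l$ if $\hat q_t=p_l$. The label depends only on the past.

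The chain rule gives $\sum_t\mathrm E_A\mathrm{KL}(q_t\|\nu)=\log(1/\alpha)$. By (10), the variable

$$
\Lambda=\sum_t\log\frac{q_t(y_t)}{\hat q_t(y_t)}
$$

has $P_A$-mean at most $4\theta^2\log(1/\alpha)+4d$. Its negative part has mean at most $\mathrm E_Ae^{-\Lambda}\le1$. By Markov's inequality, with $P_A$-probability at least $1/2$,

$$
\Lambda\le\Lambda_0:=8\theta^2\log(1/\alpha)+8d+2 .
$$

Classify the sequences in $A$ with $\Lambda\le\Lambda_0$ by the numbers $n_{ls}$ of periods with label $l$ and outcome $s$. Some class $A_0$ satisfies

$$
\nu^n(A_0)\ge\tfrac12\alpha(n+1)^{-dL}.
$$

Let $A'$ be the count test whose $l$th block has length $\sum_sn_{ls}$ and must contain outcome $s$ exactly $n_{ls}$ times.

All sequences in $A_0$ and in $A'$ have the same probability $\pi_0=\prod_{l,s}\nu(s)^{n_{ls}}$. Under the product law that uses $p_l$ on block $l$, each sequence in $A'$ has probability $\hat\pi=\prod_{l,s}p_l(s)^{n_{ls}}$. So $A'$ has at most $1/\hat\pi$ elements. Evaluating $\Lambda$ on $A_0$ gives $\hat\pi\ge e^{-\Lambda_0}\pi_0/\alpha$. Therefore $\nu^n(A')\le\alpha e^{\Lambda_0}$, and

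$$
f:=\frac{\nu^n(A_0)}{\nu^n(A')}\ge\tfrac12e^{-\Lambda_0}(n+1)^{-dL}.
$$

*Step 3: Sorting.* Sort a sequence by placing each successive period in the first free position of the block with its label. If that block is full, use the first block that is not full.

The position given to period $t$ depends only on earlier outcomes, so the original sequence can be recovered one period at a time. Sorting is therefore a bijection, and it preserves the product law. It maps $A_0$ onto a subset of $A'$ that contains a fraction $f$ of its elements. In particular, $A'$ has size at least $\nu^n(A_0)$.

Now fix a search. Let $G_j$ be the whole sample $X=(X_1,\dots,X_n)$, rearranged by the permutation that sorts $Y_j$. By the same argument, $G_j$ has the law of $X$.

Let $C_j$ be the set of samples in which $j$ is the first model whose record lies in $A'$. These sets are disjoint, and $\sum_j\Pr(X\in C_j)=p:=\mathrm{SR}(A')$. Each $C_j$ is invariant under permutations within blocks. So, given $X\in C_j$, the record $Y_j$ is uniform on $A'$. It follows that

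$$
N=\sum_j1\{G_j\in C_j,\;Y_j\in A_0\}\qquad\text{has mean}\qquad\mathrm EN=fp .
$$

*Step 4: The second moment.* For models $i$ and $j$, let $T_{ij}$ be the $L\times L$ table that counts the periods sent to block $l$ by $i$ and to block $l'$ by $j$.

Fix a possible value $T$, and reserve $T(l,l')$ positions for each pair $(l,l')$. On the event $T_{ij}=T$, sort the sample into these positions. The position of each period again depends only on the past. This map is therefore injective on that event, and it preserves the probability of each sample point.

Let $R_T$ be a fixed permutation that groups these positions into blocks by $l$, and let $R_T'$ group them by $l'$. Neither depends on $i$ or $j$. Applied to the sorted sample, they reproduce $G_i$ and $G_j$ up to permutations within blocks. Hence

$$
\Pr(G_i\in C_i,\;G_j\in C_j,\;T_{ij}=T)\le\Pr(R_TX\in C_i,\;R_T'X\in C_j).
$$

By disjointness, the right side sums over $i$ and $j$ to at most $p$. There are at most $(n+1)^{L^2}$ tables, so $\mathrm EN^2\le(n+1)^{L^2}p$. Finally,

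$$
\mathrm{SR}(A)\ge\Pr(N>0)\ge\frac{f^2p}{(n+1)^{L^2}}\ge\frac{\alpha^{16\theta^2}\,p}{4e^{16d+4}(n+1)^{2dL+L^2}} .
$$

Since $16\theta^2=\epsilon$ and $L\le C_1(\log n)^d$, all claims follow for $C$ large enough. ∎

**Proof of Corollary 4.** The second claim is the union bound $\mathrm{SR}(A)\le K^k\alpha$.

For the first, take $\Omega$ from Theorem 1. By invariance, we may replace each $V_j$ with $V_jO$, for an orthogonal $O$, without changing $\mathrm{SR}(A)$. This has the effect of replacing $\Omega$ with $O\Omega O^{\mathrm T}$. Every symmetric matrix is orthogonally similar to one with constant diagonal. So we may assume that each diagonal entry of $\Omega$ is $\operatorname{tr}\Omega/k\le(2+o(1))\log(1/\alpha)/k$.

Let $H=(\Omega+I_k)^{1/2}$. If $\|Z-H\|\le1/(2\|H\|)$, then $ZZ^{\mathrm T}\succeq H^2-I_k=\Omega$. It is enough that each row of $Z$ lies within $1/(2\sqrt k\|H\|)$ of the corresponding row of $H$.

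The rows of $H$ have squared length $1+\operatorname{tr}\Omega/k$. So the block statistics of a given regressor fall in a given one of these $k$ balls with probability at least $\alpha^{(1+o(1))/k}$, independently across regressors. Divide the pool into $k$ consecutive groups of size $\lfloor K/k\rfloor$. With probability tending to one, for each $l$ the $l$th group contains a regressor in the $l$th ball. Thus $\mathrm{SR}(A_\Omega)\to1$, and (4) applies. ∎

**Proof of Proposition 5.** The Brownian bridge is independent of the endpoint and is unaffected by a constant drift. Hence $\phi(z)=\Pr(W\in A\mid W(1)=z)$ can be chosen not to depend on $\mu$. Let $A^\circ=\{\phi(W(1))\ge1/2\}$.

By Markov's inequality, its type II error is at most $2\,\mathrm E_\mu\{1-\phi(W(1))\}$, which is twice that of $A$. In any search, conditioning on $B(1)$ gives

$$
\mathrm{SR}(A)\ge\mathrm E\max_j\phi(W_j(1))\ge\tfrac12\mathrm{SR}(A^\circ).\qquad∎
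$$
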